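# MASKING AS SHIFTING: MARGIN SYNTHESIS FROM A POINTWISE INEQUALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pruning alone can give a random network useful behaviour. *The Lottery Circuit Hypothesis* (Anonymous, 2026) explains this through *shared-mask Gaussian synthesis*: one sign mask on $n$ Gaussian weights raises several suitably aligned task margins at rate $\sqrt n$. Its proof invokes Gaussian concentration for Lipschitz functions. We give a self-contained proof with the same hypotheses and constants. For a standard Gaussian $Y$, the pruned weight $\max\{Y,0\}$ always lies between zero and the shifted weight $Y+1/\sqrt{2\pi}$, and the two have equal means. Since $e^x-x$ increases away from zero, the shifted weight has the larger exponential moments. Markov's inequality then finishes the proof. The argument also recovers the separation between weight and edge pruning, and extends to independent sub-Gaussian weights.

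## 1 INTRODUCTION

Circuit discovery looks for a small part of a model that performs a task. Work on supermasks and strong lottery tickets shows that such a part can exist even when the weights are random (Zhou et al., 2019; Malach et al., 2020). Anonymous (2026), henceforth the *source paper*, finds accurate circuits in randomised transformers and concludes that a mask may construct the computation it appears to discover.

The central theoretical result there is Theorem 2. It gives a high-probability lower bound on $K$ task margins under one common mask. The means and variances are routine calculations. The difficulty lies in the tail bound, which the source paper takes from the concentration theorem for arbitrary Lipschitz functions of a Gaussian vector. Does zeroing a weight require so general a tool?

We show that it is enough to compare each pruned weight with a shifted copy of the unpruned weight. Our contributions are the following:

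1. We prove Theorem 2 at full strength, replacing Gaussian concentration by the monotonicity of $e^x-x$ on either side of zero (§3; Appendices B.1–B.2).
2. We deduce the source paper's Proposition 3, the weight–edge separation announced in its abstract, with unchanged constants (Appendix B.3).
3. We extend the margin bound to independent sub-Gaussian weights, which need not be symmetric, continuous or identically distributed (Appendix B.4).

## 2 RELATED WORK AND PRELIMINARIES

**Notation and tools.** Write $[y]_+=\max\{y,0\}$ and $\mu=1/\sqrt{2\pi}$. Logarithms are natural, and "between" includes the endpoints. Our probabilistic tools are independence, Markov's inequality and the union bound, combined in the usual exponential-moment method (Chernoff, 1952). For $Y\sim\mathcal N(0,1)$ we use

$$
\mathbb E[Y]_+=\mu,\qquad \mathbb E[Y]_+^2=\tfrac12,\qquad \mathbb Ee^{tY}=e^{t^2/2}. \tag{1}
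$$

These follow, respectively, from $\int_0^\infty ye^{-y^2/2}\,dy=1$, from symmetry, and from completing the square. No result discussed below is assumed in our proofs.

**Gaussian concentration.** The source paper cites Boucheron et al. (2013, §5.4), where concentration is derived from the Gaussian logarithmic Sobolev inequality by Herbst's argument. The Maurey–Pisier proof is shorter but loses a constant in the exponent (Pisier, 1986), so it does not give Theorem 2 as stated. The shortest proof we know with the required constant is due to Bobkov et al. (2001) and is presented by Houdré (2024). It uses a covariance formula obtained by interpolation, a differential inequality and an approximation step.

**Rectified Gaussians.** One can instead study a single coordinate. Li et al. (2021, Lemma 12) work with the explicit law of $[Y]_+$ and record its moments and a sub-Gaussian estimate. Barreto et al. (2024) find optimal sub-Gaussian constants in the related case of a Gaussian conditioned on an interval.

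Theorem 2 needs a bound on $\mathbb Ee^{t([Y]_+-\mu)}$ for both signs of $t$, because a retained weight can raise one margin and lower another. For $t\le0$, the standard Taylor estimate for nonnegative variables suffices (see Maurer, 2003). For $t>0$, one can compute $\mathbb Ee^{t[Y]_+}=\frac12+e^{t^2/2}\Phi(t)$ and estimate the Gaussian distribution function $\Phi$. This two-part calculation is the most elementary alternative we know.

**Convex comparison.** The closest earlier idea is the cut criterion of Karlin & Novikoff (1963) and Ohlin (1969). If two variables have equal means and their distribution functions cross once, then their expectations are ordered in the same direction for all convex functions. Chow & Studden (1969) give related inequalities for truncation. Our Lemma 1 is a special case of the cut criterion, and subtracting the tangent at the crossing point is a classical device in that setting. We claim neither as new. Our contribution is to reduce margin synthesis to an instance that can be checked pointwise, without distribution functions.

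## 3 FROM SIGN MASKS TO SHIFTED WEIGHTS

This section explains the argument. Appendix A contains the formal statements and Appendix B their proofs.

**A pruned weight lies between zero and a shifted weight.** Either $[Y]_+$ is zero, or it equals $Y$ and satisfies $0<Y\le Y+\mu$. Multiplication by any real $t$ preserves betweenness. Since $e^x-x$ increases away from zero,

$$
e^{t[Y]_+}-t[Y]_+\;\le\;e^{t(Y+\mu)}-t(Y+\mu). \tag{2}
$$

Both subtracted terms have mean $t\mu$, so

$$
\mathbb Ee^{t[Y]_+}\le\mathbb Ee^{t(Y+\mu)}. \tag{3}
$$

**Shifted weights give Gaussian margins.** Each masked margin is a constant plus a linear combination of independent copies of $[Y]_+$. Replacing every copy by $Y+\mu$ preserves the mean. By (3), it can only increase the exponential moments. The new margin is exactly Gaussian, so Markov's inequality gives the masked margin the usual Gaussian tail bound.

**One inequality replaces the analytic work.** We know of no proof of Theorem 2 in the literature other than the original. Table 1 therefore also includes the proofs that can be assembled from §2. All share the moment calculation, Markov's inequality and the union bound.

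Table 1: **Routes to the exponential-moment bound.** Each gives the constant required by Theorem 2.

| Route | What must be established |
|---|---|
| Source paper | Lipschitz estimate, logarithmic Sobolev inequality, Herbst's argument, smoothing |
| Covariance representation | Lipschitz estimate, interpolation formula, differential inequality, approximation |
| Direct calculation | Taylor bound for $t\le0$; closed form and an estimate of $\Phi$ for $t>0$ |
| Cut criterion | Crossing of distribution functions, and the criterion itself |
| This paper | Inequality (2) |

## 4 CONCLUSION

Shared-mask synthesis follows from comparing pruning with shifting. A sign mask produces the same mean as a fixed shift of the weights, and its exponential moments are no larger. This comparison is a pointwise fact about the positive part. Gaussianity is needed only to evaluate the constants.

## AI USE STATEMENT

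This paper, including its proofs, was written by an AI system. It reports no experiments and relies on no computer calculations.

## A THEORETICAL MODELS AND STATEMENTS

Theorem 2 and Proposition 3 are due to Anonymous (2026) and keep their original numbers. Throughout, $\sigma>0$ and $0<\delta<1$.

### A.1 Pruning is dominated by shifting

**Lemma 1 (shift comparison).** *Let $Y$ be an integrable real random variable, and put $c=\mathbb E[Y]_+-\mathbb EY\ge0$. For every real $t$,*

$$
\mathbb Ee^{t[Y]_+}\le\mathbb Ee^{t(Y+c)}.
$$

### A.2 One mask controls every margin

Fix real offsets $b_i$ and readouts $h_{ij}$, where $1\le i\le K$ and $1\le j\le n$. A mask $m\in\{0,1\}^n$ has surrogate margins

$$
\widetilde r_i=b_i+\frac{\sigma}{\sqrt n}\sum_{j=1}^n h_{ij}m_jX_j,\qquad X_j\overset{\text{iid}}{\sim}\mathcal N(0,1). \tag{4}
$$

The exact margins $r_i$ are assumed to satisfy $|r_i-\widetilde r_i|\le\kappa$ for the masks considered. For deterministic signs $q_j\in\{-1,1\}$, set

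$$
d_i=\frac1n\sum_j h_{ij}q_j,\qquad v_i=\Big(\frac1n\sum_j h_{ij}^2\Big)^{1/2}.
$$

**Theorem 2 (shared-mask Gaussian synthesis).** *Let $m_j=\mathbf 1\{q_jX_j>0\}$. The number of retained weights is $\mathrm{Binomial}(n,1/2)$, and*

$$
\mathbb E\widetilde r_i=b_i+\frac{\sigma\sqrt n}{\sqrt{2\pi}}\,d_i,\qquad
\operatorname{Var}(\widetilde r_i)=\sigma^2v_i^2\Big(\frac12-\frac1{2\pi}\Big). \tag{5}
$$

*With probability at least $1-\delta$,*

$$
r_i\ge b_i+\frac{\sigma\sqrt n}{\sqrt{2\pi}}\,d_i-\sigma v_i\sqrt{2\log(K/\delta)}-\kappa\qquad\text{for all }i. \tag{6}
$$

*In particular, suppose $d_i\ge d_*>0$ and $v_i\le v_*$ for all $i$. Given targets $\tau_i$, let $T=\max_i[\tau_i-b_i+\kappa]_+$. On the same event, $r_i\ge\tau_i$ for all $i$ provided*

$$
n\ge\frac{2\pi}{\sigma^2d_*^2}\Big(T+\sigma v_*\sqrt{2\log(K/\delta)}\Big)^2. \tag{7}
$$

### A.3 Weight selection against edge selection

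Let $E$ be a finite set of edges, each with its own $n$ weights, and fix an edge $1\in E$. For binary weight and edge masks $m_\theta$ and $m_E$, define

$$
\widetilde r(m_\theta,m_E)=\frac{\sigma}{\sqrt n}\sum_{e\in E}(m_E)_e\sum_{j=1}^n(m_\theta)_{ej}X_{ej},\qquad X_{ej}\overset{\text{iid}}{\sim}\mathcal N(0,1).
$$

The mask $\mathbf 1_\theta$ keeps every weight, $m_E^{\{1\}}$ keeps only edge 1, and $\|m_E\|_0$ counts retained edges.

**Proposition 3 (cancellation–selection separation).** *Let $s_E\in\{1,\dots,|E|\}$, $n\ge16\pi\log(4/\delta)$ and $(m_\theta)_{ej}=\mathbf 1\{e=1,\ X_{1j}>0\}$. With probability at least $1-\delta$,*

$$
\max_{\|m_E\|_0\le s_E}\widetilde r(\mathbf 1_\theta,m_E)\le\sigma s_E\sqrt{2\log(4|E|/\delta)},\qquad
\widetilde r(m_\theta,m_E^{\{1\}})\ge\frac{\sigma\sqrt n}{6}. \tag{8}
$$

*The second bound strictly exceeds the first when $n>72s_E^2\log(4|E|/\delta)$. The exact margins are also separated if this gap exceeds the sum of the two surrogate-error bounds.*

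### A.4 Beyond Gaussian weights

Call an integrable variable $X$ *1-sub-Gaussian* if $\mathbb Ee^{t(X-\mathbb EX)}\le e^{t^2/2}$ for all real $t$.

**Corollary 4 (sub-Gaussian synthesis).** *Replace the $X_j$ in (4) by independent 1-sub-Gaussian variables, and keep the mask $m_j=\mathbf 1\{q_jX_j>0\}$. With probability at least $1-\delta$,*

$$
r_i\ge b_i+\frac{\sigma}{\sqrt n}\sum_j h_{ij}q_j\,\mathbb E[q_jX_j]_+-\sigma v_i\sqrt{2\log(K/\delta)}-\kappa\qquad\text{for all }i.
$$

*This covers uniform random signs, and unit-variance Gaussians of any mean clipped to any interval.*

Up to scale, the last family is the initialisation used in the source paper's experiments.

## B THEORY: FULL PROOFS

### B.1 The shift comparison

*Proof of Lemma 1.* The function $\psi(x)=e^x-x$ decreases on $(-\infty,0]$ and increases on $[0,\infty)$. Either $[Y]_+=0$ or $0<[Y]_+=Y\le Y+c$. Hence $t[Y]_+$ lies between $0$ and $t(Y+c)$, which gives

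$$
\psi(t[Y]_+)\le\psi(t(Y+c)).
$$

Take expectations. The linear terms have the same finite mean by the choice of $c$, so they cancel. □

### B.2 Shared-mask synthesis

*Proof of Theorem 2.* The variables $Y_j=q_jX_j$ are independent standard Gaussians. The mask entries $m_j=\mathbf 1\{Y_j>0\}$ are therefore independent fair bits, which gives the binomial law.

Fix $i$ and put $a_j=\sigma h_{ij}q_j/\sqrt n$. Since $m_jX_j=q_j[Y_j]_+$,

$$
\widetilde r_i=b_i+\sum_ja_j[Y_j]_+,\qquad \sum_ja_j=\sigma\sqrt n\,d_i,\qquad \sum_ja_j^2=\sigma^2v_i^2.
$$

Equation (5) now follows from (1) and independence.

Let $D_i=\mathbb E\widetilde r_i-\widetilde r_i=-\sum_ja_j([Y_j]_+-\mu)$. For $\lambda>0$, independence and Lemma 1, with $c=\mu$ and $t=-\lambda a_j$, give

$$
\mathbb Ee^{\lambda D_i}=\prod_j\mathbb Ee^{-\lambda a_j([Y_j]_+-\mu)}\le\prod_j\mathbb Ee^{-\lambda a_jY_j}=e^{\lambda^2\sigma^2v_i^2/2}. \tag{9}
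$$

Let $s>0$. If $v_i>0$, Markov's inequality with $\lambda=s/(\sigma v_i)$ yields

$$
\mathbb P\{D_i>\sigma v_is\}\le e^{-s^2}\,\mathbb Ee^{\lambda D_i}\le e^{-s^2/2}. \tag{10}
$$

If $v_i=0$, then $D_i=0$ and this event is empty. Choose $s=\sqrt{2\log(K/\delta)}$, so that each of the $K$ events has probability at most $\delta/K$. Outside their union, $r_i\ge\widetilde r_i-\kappa\ge\mathbb E\widetilde r_i-\sigma v_is-\kappa$ for every $i$. This is (6).

Finally, (7) says that $\sigma\mu\sqrt n\,d_*\ge T+\sigma v_*s$. Under that condition, (6) gives $r_i\ge b_i+T-\kappa\ge\tau_i$. □

### B.3 The granularity separation

*Proof of Proposition 3.* An intact edge contributes $g_e=\sigma n^{-1/2}\sum_jX_{ej}\sim\mathcal N(0,\sigma^2)$. By (1) and Markov's inequality, $\mathbb P\{g_e>\sigma s\}\le e^{-s^2/2}$ for $s>0$. Thus, except with probability at most $\delta/4$, every $g_e$ is at most $\sigma\sqrt{2\log(4|E|/\delta)}$. Summing over at most $s_E$ edges proves the first bound in (8).

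The selected margin is the case $K=1$, $b_1=0$, $h_{1j}=q_j=1$ of Theorem 2. It has mean $\sigma\mu\sqrt n$ and $v_1=1$. Apply (10) with $s=\mu\sqrt n/2$. Except with probability at most $e^{-n/(16\pi)}\le\delta/4$, the margin is at least $\sigma\sqrt{n/(8\pi)}$. This exceeds $\sigma\sqrt n/6$ because $8\pi<36$.

A union bound proves (8). Squaring the two bounds gives the stated threshold on $n$. Passing to exact margins moves each side by at most its surrogate-error bound. □

### B.4 Sub-Gaussian weights

*Proof of Corollary 4.* Multiplying the inequality of Lemma 1 by $e^{-t\mathbb E[Y]_+}$ gives

$$
\mathbb Ee^{t([Y]_+-\mathbb E[Y]_+)}\le\mathbb Ee^{t(Y-\mathbb EY)}.
$$

The 1-sub-Gaussian class is therefore closed under taking positive parts. By definition, it is also closed under negation and translation. Each $[q_jX_j]_+$ is thus 1-sub-Gaussian, and independence again gives $\mathbb Ee^{\lambda D_i}\le e^{\lambda^2\sigma^2v_i^2/2}$. The derivation of (10) and the union bound are unchanged, now with $\mathbb E\widetilde r_i=b_i+\sum_ja_j\mathbb E[q_jX_j]_+$.

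For random signs, $\cosh t\le e^{t^2/2}$ follows termwise from $(2k)!\ge2^kk!$. Clipping to $[\ell,u]$ preserves the class because $\max\{\ell,z\}=\ell+[z-\ell]_+$ and $\min\{u,z\}=u-[u-z]_+$. □

### B.5 Scope of the guarantees

The sub-Gaussian constant supplied by Lemma 1 is optimal for a pruned standard Gaussian. For $t>0$, the inequality $[Y]_+\ge Y$ gives $\mathbb Ee^{t([Y]_+-\mu)}\ge e^{t^2/2-\mu t}$. For any $\gamma<1$, this exceeds $e^{\gamma t^2/2}$ once $t$ is large.

As in the source paper, the readouts and signs are fixed before the weights are drawn, and the error bound $\kappa$ is a hypothesis. That paper's separate results on attention approximation, rounding and refill are neither used nor reproved here.
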